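# A Pairing Proof for Assortment Optimization Over Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Davis, Topaloglu and Williamson gave a 1/2-approximation algorithm for assortment optimization over time. It applies, with nonnegative item revenues, to any monotone choice model whose capacitated assortment problem can be solved in polynomial time. We prove their theorem, for their algorithm, with one chain of inequalities and no lemmas: periods $t$ and $T+1-t$ together earn at least as much as an optimal plan earns in any one period. With a small change to the algorithm, the argument covers every nonnegative subadditive revenue function, again given an algorithm for the capacitated problem. We also derive their NP-completeness theorem directly from exact cover by 3-sets.

## 1 Introduction

A firm that can launch only one product per period, and cannot withdraw a product once it is launched, must decide both what to sell and in what order to bring it out. Because products compete for the same customers, the best small assortment need not be part of the best large one. Davis, Topaloglu and Williamson [3] formalized this problem and showed that, under a monotone choice model, a natural rule earns at least half of the optimal revenue. The rule is to find the best assortment that can be completed within the horizon and to introduce its products in decreasing order of their contribution to its revenue. This note gives a simpler proof of that theorem.

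The rule relies on algorithms for the single-period problem. For the multinomial logit model, Talluri and van Ryzin [11] solve this problem without constraints, and Rusmevichientong et al. [10] solve it with a bound on the size of the assortment. Several papers treat nested sequences of solutions. Gallego et al. [6] study the closely related product framing problem and obtain a factor of $6/\pi^2$ under distributional assumptions, using a different algorithm and a longer analysis. Kalinowski et al. [8] show that building toward a final optimum loses at most a factor of two for cumulative maximum flow with unit capacities. Bernstein et al. [1] and Born et al. [2] seek sequences that are good for all horizons at once.

The simplest earlier proof of the theorem that we know is the original one. It first proves, by averaging, that the first $t$ of the $\tau$ chosen products earn at least a fraction $t/\tau$ of the revenue of all $\tau$ [3, Lemma 3.2]. Such proportional bounds are also central to incremental maximization, where they characterize the *accountable* objectives [1, 4]. The proof then splits the horizon at $\tau$, sums an arithmetic series, and bounds the result over all $\tau\le T$.

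We need none of these steps, because we bound periods in pairs. The products still missing in period $t$ are worth no more than those on sale in period $T+1-t$, so the two periods together earn the revenue of the whole assortment. Adding a sum to its own reversal is the old device attributed to Gauss; our observation is that it applies directly to the assortments. The proportional bound is not implicit in the argument, since pairing also works for revenue functions for which that bound fails in every order.

In §2 we set up the model. In §3 we prove the theorem and the extension. In §4 we simplify the hardness proof of [3]. The remaining result of [3], a factor of $1-1/e$ for monotone submodular revenue, is an immediate consequence of the greedy bound of Nemhauser et al. [9], and we do not revisit it.

## 2 Preliminaries

We use the model of [3]. There is a finite set $I$ of items, and a sale of item $j$ brings revenue $r_j\ge 0$. When the set $S\subseteq I$ is offered, a customer buys $j\in S$ with probability $P_j(S)$, where $\sum_{j\in S}P_j(S)\le 1$. The expected revenue is $R(S)=\sum_{j\in S}r_jP_j(S)$. The choice model is *monotone* if

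$$P_j(S)\ge P_j(S')\qquad\text{whenever } j\in S\subseteq S'. \tag{1}$$

This condition does not imply that $R$ is increasing. In statements about running time, we assume that $P_j(S)$ and $R(S)$ can be evaluated in polynomial time.

Given a capacity $c$, the *capacitated problem* asks for a set of at most $c$ items that maximizes $R$. Given a horizon $T$, a *plan* is a chain $S_1\subseteq\cdots\subseteq S_T\subseteq I$ with $|S_t|\le t$ for each $t$. *Assortment optimization over time* asks for a plan of maximum total revenue $\sum_{t=1}^T R(S_t)$, and we write $\mathrm{OPT}$ for this maximum. All the plans we construct add at most one item per period.

## 3 Algorithm

Let $A$ be any optimal solution of the capacitated problem with capacity $T$. Give each $j\in A$ the weight $w_j=r_jP_j(A)\ge0$, and write $w(S)=\sum_{j\in S}w_j$, so that $w(A)=R(A)$. List the items of $A$ from heaviest to lightest, breaking ties arbitrarily. In period $t$, offer the set $S_t$ of the first $t$ items on the list, or all of $A$ if $t\ge|A|$.

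This is the algorithm of [3]. There, $A$ is chosen as the best of the optimal solutions for capacities $1,\dots,T$. Such a set is optimal for capacity $T$, so our description includes every run of their algorithm.

**Theorem 3.1** ([3, Theorem 3.3]) *For any monotone choice model with nonnegative item revenues, $\sum_{t=1}^T R(S_t)\ge \mathrm{OPT}/2$. Hence the algorithm is a 1/2-approximation algorithm whenever the capacitated problem can be solved in polynomial time.*

**Proof:** Let $O_1,\dots,O_T$ be an optimal plan. Fix a period $t$ and let $u=T+1-t$. The set $A\setminus S_t$ has at most $u$ items, so it weighs no more than $S_u$, which is a heaviest subset of $A$ with at most $u$ items. Therefore

$$R(O_t)\;\le\;R(A)\;=\;w(S_t)+w(A\setminus S_t)\;\le\;w(S_t)+w(S_u)\;\le\;R(S_t)+R(S_u),$$

where the first inequality holds because $|O_t|\le T$, and the last is (1) applied to $S_t,S_u\subseteq A$. As $t$ runs over $1,\dots,T$, so does $u$. Summing gives $\mathrm{OPT}\le 2\sum_{t=1}^T R(S_t)$. ∎

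Pairing loses nothing against the original calculation, which passes through the finer bound $\sum_t R(S_t)\ge\bigl(T-\frac{\tau-1}{2}\bigr)R(A)$ for $|A|\le\tau\le T$. To recover it, set $S_0=\emptyset$ and take $u=\tau-t$ for $0\le t\le\tau$. The same chain gives $R(A)\le R(S_t)+R(S_u)$, so the first $\tau$ periods earn at least $\frac{\tau+1}{2}R(A)$, and each later period earns $R(A)$. Also, if $A$ has only a fraction $\alpha$ of the optimal capacitated revenue, the chain can start from $\alpha R(O_t)$, and the guarantee becomes $\alpha/2$.

If we pair periods from two different plans, we can dispense with the weights and the sorting as well. Call $R$ *subadditive* if $R(X\cup Y)\le R(X)+R(Y)$ for all $X,Y\subseteq I$. As is well known, the revenue of a monotone choice model is subadditive: by (1), each term of $R(X\cup Y)$ is at most the corresponding term of $R(X)$ or of $R(Y)$. We now take the better of an arbitrary order and its reverse, as in the folklore 1/2-approximation algorithm for the maximum acyclic subgraph problem.

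**Theorem 3.2** *Let $R$ be any nonnegative subadditive function on the subsets of $I$, and let $A$ maximize $R$ among sets of at most $T$ items. List $A$ in any order, and let $F_t$ and $L_t$ consist of the first and the last $\min(t,|A|)$ items, respectively. Then one of the plans $F_1,\dots,F_T$ and $L_1,\dots,L_T$ earns at least $\mathrm{OPT}/2$.*

**Proof:** Let $O_1,\dots,O_T$ be an optimal plan. Since $F_t\cup L_{T+1-t}=A$,

$$R(O_t)\le R(A)\le R(F_t)+R(L_{T+1-t}).$$

Summing over $t$ shows that the two plans together earn at least $\mathrm{OPT}$. ∎

The proportional bound used in [3] is false at this level of generality. Take $|I|=T=3$ and the subadditive function $R(S)=\lceil |S|/2\rceil$. Then $A=I$ and $R(A)=2$, but every set of two items earns $1<\frac23R(A)$.

## 4 Hardness

Davis et al. prove NP-completeness by a reduction from min-sum set cover, using a hardness theorem of Feige et al. [5] and an identity between the two objective functions. We keep their choice model and start instead from *exact cover by 3-sets*. Here we are given a set $E$ of $3q$ elements and three-element subsets $E_j\subseteq E$ for $j\in I$, and we must decide whether some $q$ of the subsets cover $E$. This problem is NP-complete [7, Problem SP2].

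The choice model, which we call the *coverage model*, is specified by any family of subsets $(E_j)_{j\in I}$ of a nonempty finite set $E$. A customer has a uniformly random type $e\in E$. She buys a uniformly random item among the offered items $j$ with $e\in E_j$, and buys nothing if there is no such item. Every item has revenue $r_j=|E|$.

**Theorem 4.1** ([3, Theorem 4.1]) *The coverage model is a monotone choice model, and its revenue function is nondecreasing and submodular. For this model, it is NP-complete to decide, given $T$ and $C$, whether $\mathrm{OPT}\ge C$.*

**Proof:** Offering more items can only enlarge the set from which each type chooses, so (1) holds. A type buys exactly when an offered item covers it, so $R(S)=\bigl|\bigcup_{j\in S}E_j\bigr|$. The gain from adding $j$ to $S$ is $\bigl|E_j\setminus\bigcup_{i\in S}E_i\bigr|$, which is nonnegative and does not increase as $S$ grows. Thus $R$ is nondecreasing and submodular. The problem is in NP because the revenue of a plan can be computed in polynomial time from the introduction times of its items.

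Given an instance of exact cover by 3-sets, take its coverage model with $T=q$ and $C=\sum_{t=1}^q 3t$. If there is an exact cover, its sets are disjoint, so introducing them one at a time earns $3t$ in period $t$ and $C$ in total. Conversely, every plan has $R(S_t)\le 3t$ for all $t$. A plan that earns at least $C$ must therefore have $R(S_q)=3q$, and then $S_q$ is an exact cover. ∎
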